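# On the Error Exponent of Support Recovery for Orthogonal Matching Pursuit with Incoherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the probability of a support recovery error can be for Orthogonal Matching Pursuit (OMP) with a deterministic dictionary. The signal has a uniformly random support of size $\tau$, random signs, and magnitudes uniform on a fixed positive interval. The dictionary is $M\times N$, with coherence $\mu$ and $(1+c)M\le N\le M^C$, and the Gaussian noise has variance $O(\tau/M)$. For $\tau$ between $1+c$ times the inverse Welch bound and $o(\mu^{-2}/\log^2M)$, we prove that OMP fails on every dictionary with probability at least $\exp(-(1+o(1))\mathcal E)$. The exponent $\mathcal E$ is explicit, has order $M/\tau$, and does not depend on $\mu$. Every tight frame attains it when $\mu M\ll\tau\le\mu^{-4/3}M^{-\delta}$, and some dictionary attains it whenever $\sqrt M\ll\tau\ll M/\log^3M$. The lower bound also disproves the probability guarantee of Miandji, Emadi, Unger and Afshari.

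**Index Terms:** Sparse recovery, Orthogonal Matching Pursuit, mutual coherence, error exponent, tight frames.

## I. Introduction

Consider a vector $s\in\mathbb R^N$ with support $\Lambda$ of size $\tau$, observed through
$$y=As+w.\tag{1}$$
The dictionary $A\in\mathbb R^{M\times N}$ has unit-norm columns $A_j$, with $N>M$, and $w\sim\mathcal N(0,\sigma^2I)$. In each iteration, OMP [1] selects the column with the largest absolute correlation with the residual. The new residual is the component of $y$ orthogonal to all selected columns. We write $P_e$ for the probability that the set selected in $\tau$ iterations differs from $\Lambda$.

Worst-case coherence guarantees [2], [3] require $\tau=O(\sqrt M)$. Amiraz et al. [4] sharpened the noise condition and showed it to be nearly tight on a specially constructed dictionary. Much larger supports are recovered when $A$ is Gaussian [5], [6]. For deterministic dictionaries, the average-case results of [7], [8] pass $\sqrt M$ when the coefficients decay, but not at bounded dynamic range. Chi and Calderbank [9] state a guarantee at nearly linear sparsity with polynomially small error probability. Miandji et al. [10] state an exponentially small bound in terms of coherence, sparsity, dynamic range and noise.

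In this paper we ask for the best exponent that such a bound can have. Under the assumptions listed in the abstract, we prove a lower bound on $P_e$ for every dictionary, and matching upper bounds. The closest lower bound that we know of is that of Gilbert et al. [11]: $\ell_2/\ell_2$ recovery of general vectors fails with probability $e^{-O(M)}$. For OMP on exactly sparse signals we obtain $e^{-O(M/\tau)}$, with the sharp constant.

Section II discusses the bound of [10]. Section III contains our results, and Section IV evaluates them on the dictionary used in [10].

## II. Motivation

Let $E=A^TA-I$. The mutual coherence $\mu=\max_{i,j}|E_{ij}|$ obeys the Welch bound [12], which gives
$$\mu\ge\mu_0:=\sqrt{1/M-1/N}.$$
The dictionary is a *tight frame* if $AA^T=(N/M)I$. In that case $N^{-1}\sum_jE_{kj}^2=\mu_0^2$ for all $k$. It is *equiangular* if all off-diagonal entries of $E$ have the same modulus.

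We use the signal model of the experiments in [10], scaled so that $s_{\max}=1$ and $s_{\min}=a\in(0,1)$. The support is a uniformly random $\tau$-set. The nonzero entries are independent copies of a variable $\xi$ that is uniform on $[-1,-a]\cup[a,1]$. For this model the guarantee in question reads as follows.

**Claim 1** (Miandji et al. [10, Theorem 2]). *Let $0\le\beta\le a/2$ and $\rho=a/2-\beta$. Then*
$$1-P_e\ge\Pr\{\|A^Tw\|_\infty\le\beta\}\left(1-2N\exp\frac{-N\rho^2}{2\tau^2\mu^2+2N\mu\rho/3}\right).\tag{2}$$

The argument for (2) applies Bernstein's inequality to the entries of $A^Ty$, and it has two gaps. First, equation (22) of [10] inserts the inclusion probability $\tau/N$ into the variance of terms that are already restricted to the support. Second, it examines only the first iteration. Later residuals depend on the signs through the earlier selections, so their correlations are not sums of independent terms.

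These gaps leave open whether a different proof, or a better dictionary, could give (2). A lower bound on $P_e$ for all incoherent dictionaries answers both questions.

## III. OMP Error Analysis

All limits are as $M\to\infty$ with $a$ fixed. For constants $c,C>0$ we assume
$$(1+c)M\le N\le M^C,\quad \sigma^2\le C\tau/M,\quad \tau\mu_0\ge1+c,\quad \tau\mu^2\log^2M\to0.\tag{3}$$
The second condition says that the signal-to-noise ratio is bounded away from zero. Put $\phi(h)=\mathbb E\cosh(h\xi)$, and define
$$F(x)=\sup_{\theta\ge0}\Big\{\theta x-\frac{\sigma^2\theta^2}2-\tau\log\phi(\mu_0\theta)\Big\},\tag{4}$$
$$\mathcal E=\min\Big\{F(1),\frac{a^2}{4\sigma^2}\Big\},\qquad \mathcal E_0=\min\Big\{\frac1{2(\sigma^2+\tau\mu_0^2\,\mathbb E\xi^2)},\frac{a^2}{4\sigma^2}\Big\}.\tag{5}$$
When $\sigma=0$, the second entry of each minimum is $+\infty$.

**Theorem 1.** *For every sequence of dictionaries satisfying (3),*
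$$P_e\ge\exp\big(-(1+o(1))\mathcal E\big).$$
*Moreover, $\mathcal E\asymp M/\tau$, and $\mathcal E\sim\mathcal E_0$ if $\tau/\sqrt M\to\infty$.*

**Theorem 2.** *Assume (3). Let $A$ be any tight frame with $\mu M=O(\tau)$ and $\tau\le\mu^{-4/3}M^{-\delta}$, where $\delta>0$ is fixed.*

*(a) If $\mu M=o(\tau)$, then $-\log P_e\sim\mathcal E$.*

*(b) If $\sigma=0$, then*
$$-\log P_e\sim\mathcal E_A:=\min_k\sup_{\theta\ge0}\{\theta-\Psi_k(\theta)\},\qquad \Psi_k(\theta)=\tau\log\Big(\frac1N\sum_j\phi(\theta E_{kj})\Big).$$
*If in addition $A$ is equiangular, then $\mathcal E_A\sim\mathcal E$.*

**Theorem 3.** *Assume the first two conditions in (3), and let $\sqrt M\ll\tau\ll M/\log^3M$. There are dictionaries with $\mu=O(\sqrt{\log M/M})$ for which $-\log P_e\sim\mathcal E$.*

We first compare these statements with Claim 1. Let $\mu=O(M^{-1/2})$, $\sigma^2=o(\tau/M)$ and $\sqrt M\ll\tau\ll M/\log^2M$, and take $\beta=a/4$. Then (2) asserts an exponent of order at least
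$$\min\{M^2/\tau^2,\ \sqrt M,\ \sigma^{-2}\}\gg M/\tau.$$
By Theorem 1, Claim 1 is false for large $M$ on *every* such dictionary with $N$ as in (3).

Theorem 1 can be read as a Welch bound for the error probability. The quantity $F(1)$ is the Chernoff exponent for a wrong column to reach correlation $s_{\max}$ when all its inner products have modulus $\mu_0$. The theorem says that no other arrangement of the columns does better under (3). The term $a^2/(4\sigma^2)$ comes from the smallest coefficients and limits every decoder.

### Two lemmas

Write $L=M/\tau$ and $p=\tau/N$. By (3),
$$\tau\mu_0^2\asymp1/L,\qquad L\gg\log^2N,\qquad \mu+\sigma^2=O(\tau\mu^2).$$
In particular, factors polynomial in $M$ are $e^{o(L)}$. Unmarked norms are Euclidean or spectral. Both lemmas below are proved in the Appendix.

The first lemma bounds the cost of biasing the signal toward a wrong column.

**Lemma 1.** *Assume (3) and fix $\epsilon>0$. Let $h\in\mathbb R^N$ and $0\le\theta=O(L)$, and put*
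$$Z=\frac1N\sum_j\phi(h_j),\qquad m_j=\frac{p\,\phi'(h_j)}Z.$$
*Suppose that $Z=O(1)$, $\|m\|^2=O(M/N)$ and $\|m\|_\infty\le a/4$. Suppose also that a set $T$ and an index $k\in T$ satisfy*
$$\sum_{j\in T}(p+|m_j|)\to0,\qquad (Em)_k+\sigma^2\theta\ge1+4\epsilon,\qquad \max_{j\notin T}|(Em)_j|\le\epsilon.$$
*Then $-\log P_e\le\langle h,m\rangle-\tau\log Z+\sigma^2\theta^2/2+o(L)$.*

For the upper bounds we follow [5], [6] and run OMP on the columns in $\Lambda$ only. After $t$ iterations, let $J=J_t$ be the selected set and let $r_t=Ax_t+w$ be the residual. The vector $x_t$ equals $s$ off $J$, and
$$A^Tr_t=x_t+Ex_t+A^Tw,\qquad (x_t)_J=-(I+E_{J,J})^{-1}\big(E_{J,\Lambda\setminus J}\,s_{\Lambda\setminus J}+A_J^Tw\big).\tag{6}$$
The inverse exists on all events where we use it. Unrestricted OMP can fail only if
$$|\langle A_k,r_t\rangle|\ge\lambda_t:=\|A_\Lambda^Tr_t\|_\infty\quad\text{for some }t<\tau,\ k\notin\Lambda.\tag{7}$$

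The second lemma says that the selections nearly follow the order of the magnitudes. Schnass [7] used this idea for decaying coefficients. We need it without decay, and with an exceptional probability much smaller than $P_e$.

Under the hypotheses of Theorem 2, set
$$n=\Big\lceil\frac1{\mu\sqrt{\log M}}\Big\rceil,\qquad \eta=\mu\sqrt\tau,\qquad K=M^{\delta/4},\qquad \Delta=K^3\eta.$$
Then, for large $M$,
$$\mu n\to0,\qquad n=o(\tau),\qquad n\log M\gg L,\qquad K^5\eta\tau\le n.\tag{8}$$
Call an event *negligible* if its probability is $e^{-\Omega(n\log M)}$. Number the support as $1,\dots,\tau$ in order of decreasing $|s_j|$, and let $s^t$ be $s$ with its first $t$ entries set to zero.

**Lemma 2.** *Under the hypotheses of Theorem 2, the following hold outside a negligible event.*

*(i) $|s_i|-|s_{i+n}|\ge\Delta$ for all $i\le\tau-n$.*

*(ii) There is $X\subset\Lambda$ with $|X|\le2n$ such that $|(Es^t+A^Tw)_j|\le\Delta/4$ for all $t$ and all $j\in\Lambda\setminus X$.*

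*(iii) $\|x_t-s^t\|_1=O(n)$, uniformly in $t$.*

### Proof of Theorem 1

*Size of the exponent.* Let $1\le x\le1+c/2$. The ratio $\log\phi(h)/h$ increases to $1$, so it exceeds $(1+c/2)/(1+c)$ beyond some constant $h_0$. The expression in (4) is therefore negative when $\mu_0\theta\ge h_0$. On $[0,h_0]$ we have $\log\phi(h)\ge c'h^2$. Hence the expression is negative for all $\theta\ge C'L$, and its maximizer is $O(L)$. It follows that
$$F(1)=O(L),\qquad F(x)\le F(1)+O((x-1)L).\tag{9}$$
The inequality $\phi(h)\le e^{h^2/2}$ gives $F(1)=\Omega(L)$, so $\mathcal E\asymp L$. If $\tau\gg\sqrt M$, then $\mu_0\theta\to0$ for $\theta=O(L)$, and expanding $\log\phi$ at zero gives $\mathcal E\sim\mathcal E_0$.

*Choice of a wrong column.* We use a trace argument from [13]. The orthogonal projector $\Pi$ onto $\ker A$ has trace at least $N-M$, so $\Pi_{kk}\ge1-M/N$ for some $k$. Then $z=e_k-\Pi e_k/\Pi_{kk}$ satisfies
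$$z_k=0,\qquad Az=A_k,\qquad \|z\|^2=\frac1{\Pi_{kk}}-1\le\frac1{N\mu_0^2}.$$

Fix a small $\epsilon>0$ and let $x=1+5\epsilon\le2$. Let $\theta$ be the maximizer in (4), and put
$$\bar h=\mu_0\theta,\qquad b=\phi'(\bar h)/\phi(\bar h),\qquad x_1=\tau\mu_0b.$$
Stationarity gives $x_1+\sigma^2\theta=x$.

The set $T=\{k\}\cup\{j:|z_j|>\epsilon/3\}$ has bounded size. Let $m=x_1z$ off $T$ and $m=0$ on $T$. Since $Ez=A^TA_k-z$,
$$(Em)_j=x_1\big(\langle A_j,A_k\rangle-z_j\big)+O(\mu).$$
Thus $m$ and $T$ meet the conditions of Lemma 1. Moreover,
$$\frac1N\sum_j(m_j/p)^2\le b^2.\tag{10}$$

*Choice of the bias.* Define $g$ by $g(\phi'(h)^2)=\phi(h)$. Its derivative is $1/(2\phi''(h))$, so $g$ is increasing and concave. For $Z\in[1,\phi(\bar h)]$, define $h_j$ by $\phi'(h_j)=Zm_j/p$. Jensen's inequality and (10) give
$$1\le\frac1N\sum_j\phi(h_j)\le g(Z^2b^2)\le\phi(\bar h).$$
This average is continuous in $Z$, so it equals $Z$ for some $Z$. The corresponding $h$ is as Lemma 1 requires, and $Z\le\phi(h_0)$.

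*Cost of the bias.* Let $\tilde h=\|h\|/\sqrt N$. The function $u\mapsto\phi(\sqrt u)$ is a power series with nonnegative coefficients, so it is convex and $Z\ge\phi(\tilde h)$. By (10), Cauchy–Schwarz and the convexity of $\log\phi$,
$$\langle h,m\rangle-\tau\log Z\le\tau\big(\tilde hb-\log\phi(\tilde h)\big)\le\tau\big(\bar hb-\log\phi(\bar h)\big).$$
Adding $\sigma^2\theta^2/2$ to the right side gives exactly $F(x)$. Lemma 1 and (9), with $\epsilon\downarrow0$, yield $-\log P_e\le F(1)+o(L)$.

*The noise term.* Let $\sigma>0$. Generate the signal by placing $\tau-1$ coefficients, drawing two further indices $j,k$, and letting a fair coin assign the last coefficient $\xi$ to one of them. Reveal everything except the coin. The decoder must then distinguish two Gaussians whose means are at most $|\xi|\sqrt{2+2\mu}$ apart. With $\bar\Phi$ the standard normal tail,
$$P_e\ge\frac\epsilon{1-a}\,\bar\Phi\Big(\frac{(a+\epsilon)\sqrt{2+2\mu}}{2\sigma}\Big).$$
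Since $\sigma\to0$ and $\epsilon$ is arbitrary, $-\log P_e\le(1+o(1))a^2/(4\sigma^2)$. ∎

### Proof of Theorem 2

Let $s^{\le\lambda}$ keep only the entries of $s$ with modulus at most $\lambda$. Put
$$V(\lambda)=\mathbb E[\xi^21_{|\xi|\le\lambda}],\qquad \phi_\lambda(h)=\mathbb E\cosh(h\xi1_{|\xi|\le\lambda}).$$
We need two facts about the uniform law:
$$\sigma^2+\tau\mu_0^2V(\lambda)\le\frac{\lambda^2}{2\mathcal E_0}\quad(\lambda\ge a),\qquad\quad \phi_\lambda(h/\lambda)\le\phi(h)\quad(a\le\lambda\le1).\tag{11}$$

For the first, the left side divided by $\lambda^2$ has the form $\alpha\lambda^{-2}+\alpha'\lambda$ on $[a,1]$, with $\alpha'>0$. This function is convex or increasing, so it is largest at an endpoint, where (5) applies. For $\lambda\ge1$, $V$ is constant. The second fact follows from
$$\phi_\lambda(h/\lambda)-1=\frac\lambda{1-a}\int_{a/\lambda}^1(\cosh hu-1)\,du\le\phi(h)-1.$$

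Work on the event of Lemma 2. By (6), (8) and (iii), for all $j\notin J_t$,
$$\langle A_j,r_t\rangle=s_j+(Es^t+A^Tw)_j+o(1).$$
Suppose that (7) occurs.

If $t>\tau-3n$, then $\|Es^t\|_\infty=o(1)$. Any $j\in\Lambda\setminus J_t$ then satisfies $|\langle A_j,w\rangle|+|\langle A_k,w\rangle|\ge a-o(1)$. The probability that some pair $j\ne k$ does so is at most
$$4N^2\exp\big(-(1-o(1))a^2/(4\sigma^2)\big).\tag{12}$$

If $t\le\tau-3n$, some $i\le t+3n$ lies outside $J_t\cup X$. Hence $\lambda_t\ge|s_{t+3n}|-o(1)$. Round $|s_{t+3n}|$ down to a point $\lambda$ of the grid $a+\Delta\mathbb Z$. By (i), $s^t$ and $s^{\le\lambda}$ differ in at most $4n$ entries. Therefore
$$|(Es^{\le\lambda}+A^Tw)_k|\ge\lambda-o(1).\tag{13}$$

The event (13) no longer involves the algorithm, and there are only polynomially many pairs $(k,\lambda)$. By Maclaurin's inequality, the mean product of nonnegative numbers over a random $\tau$-set is at most the $\tau$th power of their average. So, for $0\le\theta=O(L)$, Chernoff's method bounds the probability of (13) by
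$$2\exp\Big(-\theta\lambda+\frac{\sigma^2\theta^2}2+o(L)\Big)\Big(\frac1N\sum_j\phi_\lambda(\theta E_{kj})\Big)^\tau.\tag{14}$$

*(a)* Take $\theta=2\mathcal E_0/\lambda$. Since $\theta\mu\to0$ and $A$ is tight, the last factor in (14) is at most $\exp(\theta^2\tau\mu_0^2V(\lambda)/2+o(L))$. By (11), the bound (14) is at most $e^{-\mathcal E_0+o(L)}$. Together with (12) and Theorem 1, this proves (a).

*(b)* Convexity of $\phi(\sqrt u)$ gives $\Psi_k(\theta)\ge\tau\log\phi(\mu_0\theta)$. As in Theorem 1, the maximizer $\theta_k(x)$ of $\theta x-\Psi_k(\theta)$ is then $O(L)$ for $1\le x\le1+c/2$. Since $L\mu=O(1)$, a small multiple of $L$ in place of $\theta$ shows that $\mathcal E_A=\Omega(L)$. Taking $\theta=\theta_k(1)/\lambda$ in (14) and using (11) gives $P_e\le e^{-\mathcal E_A+o(L)}$.

For the reverse inequality, let $k$ attain the minimum in $\mathcal E_A$. Put $x=1+4\epsilon$, $\theta=\theta_k(x)$ and $h_j=\theta E_{kj}$. Then $\|h\|_\infty=O(1)$, so
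$$Z=O(1),\qquad \|m\|_\infty=O(p),\qquad \|m\|^2=O(M/N),\qquad (Em)_k=\Psi_k'(\theta)=x.$$
Since $\|E\|\le N/M$, the set $T=\{j:|(Em)_j|>\epsilon\}$ has size $O(N/M)$, and $p|T|\to0$. Lemma 1 gives
$$-\log P_e\le\theta x-\Psi_k(\theta)+o(L)\le\mathcal E_A+O(\epsilon L).$$
Now let $\epsilon\downarrow0$.

For an equiangular tight frame, $|E_{kj}|=\mu_0\sqrt{N/(N-1)}$ when $j\ne k$. Thus $\Psi_k(\theta)=\tau\log\phi(\mu_0\theta)+O(\tau/N)$ for $\theta=O(L)$, and $\mathcal E_A\sim\mathcal E$. ∎

### Proof of Theorem 3

Let $U$ be $\sqrt{N/M}$ times the first $M$ rows of a uniformly random $N\times N$ orthogonal matrix. The restricted isometry estimate for random projections [14] shows that, with probability at least $1/2$,
$$\|U_S^TU_S-I\|\le C'\sqrt{|S|\log N/M}\quad\text{for all }|S|\le\tau.$$
Call this event $\mathcal G$, and obtain $A$ by normalizing the columns of $U$. On $\mathcal G$ the coherence is as stated, (3) holds, and $\|E_{\Lambda,\Lambda}\|=o(1)$. By Theorem 1, it suffices to prove $\mathbb E[P_e1_{\mathcal G}]\le e^{-\mathcal E_0+o(L)}$.

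Condition on $s$, on $w$, and on a matrix $U_\Lambda$ that satisfies the displayed estimate. These determine $r_t$. By rotational invariance, $U_{\Lambda^c}^Tr_t$ is uniform on a sphere in $\mathbb R^{N-\tau}$ of squared radius $Nv_t$, where
$$v_t=\frac{\|r_t\|^2}M-\frac{\|U_\Lambda^Tr_t\|^2}N\le\frac{\|w\|^2}M+(1+o(1))\mu_0^2\|A_\Lambda^Tr_t\|^2.$$
A coordinate of a uniform unit vector in $\mathbb R^d$ has modulus at least $u$ with probability at most $2e^{-du^2/2}$. Hence $\mathcal G$ and (7) at time $t$ occur together with conditional probability at most
$$2N\exp\big(-(1-o(1))\lambda_t^2/(2v_t)\big).\tag{15}$$

Since $L=o(\tau)$, chi-square tails and the Dvoretzky–Kiefer–Wolfowitz inequality give
$$\|w\|^2\le(1+o(1))M\sigma^2,\qquad \|A_\Lambda^Tw\|=o(\sqrt\tau),\qquad \sup_\lambda\big|\,\|s^{\le\lambda}\|^2-\tau V(\lambda)\big|=o(\tau)$$
outside an event of probability $e^{-L'}$ with $L'\gg L$. By (6), $A_\Lambda^Tr_t$ is then within $o(\sqrt\tau)$ of the unselected part of $s$. Its entries are bounded by $\lambda_t$, so all but $o(\tau)$ unselected magnitudes are at most $\lambda_t+o(1)$. Consequently
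$$v_t\le\sigma^2+\tau\mu_0^2V(\lambda_t)+o(1/L).$$
If $\lambda_t\ge a$, then (11) bounds (15) by $e^{-\mathcal E_0+o(L)}$.

If $\lambda_t<a$, then $v_t\le(1+o(1))a^2/(4\mathcal E_0)$. Put $\zeta=\|A_\Lambda^\dagger w\|_\infty$ and $R=\Lambda\setminus J_t$. The vector $A_R^Tr_t$ is a Schur complement of $A_\Lambda^TA_\Lambda$ applied to $(s_\Lambda+A_\Lambda^\dagger w)_R$. This complement has eigenvalues $1+o(1)$, so $\lambda_t\ge a-\zeta-o(1)$.

Using $\lambda_t^2\ge a\lambda_t-a^2/4$, we bound (15) by
$$\exp\big(-\tfrac32\mathcal E_0+2\mathcal E_0\zeta/a+o(L)\big).$$
Each entry of $A_\Lambda^\dagger w$ is a centered Gaussian with variance $(1+o(1))\sigma^2$, and $\sigma^2\le a^2/(4\mathcal E_0)$. Hence $\mathbb Ee^{2\mathcal E_0\zeta/a}\le2\tau e^{\mathcal E_0/2+o(L)}$. Averaging over $w$ and summing over $t$ completes the proof. ∎

## IV. Numerical Results

We evaluate the formulas for the dictionary of [10], namely $A=[I,H]$ with $H$ a normalized Hadamard matrix, and for $a=1/2$. The values below are leading terms, not simulations or finite-size bounds.

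For $\sqrt M\ll\tau\le M^{2/3-\delta}$ and $\sigma^2=O(\tau/M)$, Theorem 2(a) gives
$$-\log P_e\sim\min\Big\{\frac1{2\sigma^2+7\tau/(12M)},\ \frac1{16\sigma^2}\Big\}.$$
The two terms cross at $\sigma^2=\tau/(24M)$. Below this value, errors in the first iteration determine the exponent. Above it, OMP has the best exponent of any decoder.

Without noise, the leading term is $12M/(7\tau)$. The exponent in (2), with $\beta=0$, is $\big(16\tau^2/M^2+8/(3\sqrt M)\big)^{-1}$. For $\tau=M^{5/8}$ they compare as follows.

| $M$ | Leading term $\mathcal E_0$ | Exponent in Claim 1 |
|---|---|---|
| $2^{16}$ | 110 | 70 |
| $2^{24}$ | 878 | 1404 |
| $2^{32}$ | 7022 | 24013 |

For any $\tau$, the claimed exponent exceeds the leading term only when $M>2.5\times10^5$. This is consistent with the absence of a visible violation in [10], where $M\le4096$.

Finally, let $\sigma=0$ and $\tau\sim\kappa\sqrt M$ with $\kappa>\sqrt2$. For $[I,H]$, Theorem 2(b) replaces $\phi(h)$ in (4) by $\frac12(1+\phi(\sqrt2h))$, which is strictly larger for $h\ne0$. At this scale, an equiangular tight frame of the same size has a larger exponent by a constant factor.

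## V. Conclusions

Under (3), and for the signal model of Section II, no dictionary gives OMP an error exponent asymptotically larger than $\mathcal E\asymp M/\tau$. This rules out the guarantee of [10], and Theorems 2 and 3 show that the constant is sharp in their respective ranges. We have not shown that every incoherent tight frame attains $\mathcal E$ beyond $\tau=\mu^{-4/3}M^{-\delta}$, and we make no claim for dictionaries that violate (3).

## Appendix

### Proof of Lemma 1

Under $P_0$, let the entries of $s$ be independent, each a copy of $\xi$ with probability $p$ and zero otherwise. Our model is $P_0$ conditioned on $\mathcal S=\{|\Lambda|=\tau\}$.

Under $Q$, let the entries again be independent, with $s_j\ne0$ with probability $p_j=p\phi(h_j)/Z$. A nonzero $s_j$ has density $e^{h_ju}/\phi(h_j)$ relative to the law of $\xi$. The noise has mean $\sigma^2\theta A_k$. Then $\sum_jp_j=\tau$ and $\mathbb E_Qs=m$.

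From $\cosh u-1\le|\sinh u|$ we get $\phi-1\le|\phi'|/a$. Comparison at zero and at infinity gives $\phi(h)-1+h^2\phi(h)=O(\phi'(h)^2)$. With $d_j=(p_j-p)_+$, it follows that
$$d_j\le|m_j|/a\le\tfrac14,\qquad \sum_j(d_j+p_jh_j^2)=O(\|m\|^2/p)=O(L).$$
In particular $p_j\le1/2$, and $\sum_jp_jd_j\le p\sum_jd_j+\sum_jd_j^2=O(1)$. Also $\|h\|_\infty=O(\log N)$, because $\phi(h_j)\le NZ$.

On $\mathcal S$,
$$\log\frac{dQ}{dP_0}=\langle h,s\rangle-\tau\log Z+\sum_{j\notin\Lambda}\log\frac{1-p_j}{1-p}+\theta\langle A_k,w\rangle-\frac{\sigma^2\theta^2}2.$$
Since $\sum_j(p_j-p)=0$, the sum over $j\notin\Lambda$ is at most $2\sum_{j\in\Lambda}d_j$.

Under $Q$, the variable $\langle h,s\rangle+2\sum_{j\in\Lambda}d_j$ is a sum of independent terms of size $O(\log N)$. It has mean $\langle h,m\rangle+O(1)$ and variance $O(L)$. The Gaussian term $\theta\langle A_k,w\rangle$ has mean and variance $\sigma^2\theta^2=O(L)$. As $L\gg\log^2N$, Bernstein's inequality shows that on $\mathcal S$, outside a set of $Q$-probability $o(1/N)$,
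$$\log\frac{dQ}{dP_0}\le\langle h,m\rangle-\tau\log Z+\sigma^2\theta^2/2+o(L).\tag{16}$$

Each entry of $Es$ is a sum of independent terms bounded by $\mu$, with total variance at most $\tau\mu^2$. By (3), all entries of $Es+A^Tw$ lie within $\epsilon$ of their means with $Q$-probability $1-o(1/N)$. If this holds and $T\cap\Lambda=\emptyset$, then
$$\langle A_k,y\rangle\ge1+3\epsilon,\qquad \max_{j\in\Lambda}|\langle A_j,y\rangle|\le1+2\epsilon+o(1).$$
The first selection is then wrong.

If a sum of independent Bernoulli variables has an integer mean, that integer is a mode [15]. Thus $Q(\mathcal S)\ge1/(N+1)$, and
$$Q(j\in\Lambda,\ \mathcal S)\le\frac{p_j}{1-p_j}\,Q(|\Lambda|=\tau-1)\le2p_j\,Q(\mathcal S).$$
Since $\sum_{j\in T}p_j\to0$, the event that $\mathcal S$ holds, (16) holds and OMP fails has $Q$-probability at least $1/(2N+2)$. Its $P_0$-probability is at most $P_e$, and (16) gives the result. ∎

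### Conditioning after a few deletions

The tail bound (17) below gives only an exponent $O(L)$ for the conditioning of $A_\Lambda$, which is not negligible here. Allowing a few exceptional rows gives a much smaller probability.

**Lemma 3.** *Under the hypotheses of Theorem 2, outside a negligible event there is $D\subset\Lambda$, depending only on $\Lambda$, such that $|D|\le n$ and $\|E_{\Lambda\setminus D,\Lambda}\|\le2K\eta$.*

*Proof.* Let $P_q$ be the law of a set that contains each index independently with probability $q$, and take $q=Kp<1$. Let $\mathcal F$ be a nonempty family of sets closed under taking subsets. Write $d(S)$ for the least number of deletions that bring $S$ into $\mathcal F$. We claim that
$$\mathbb E_{P_p}K^{d(S)}\le1/P_q(\mathcal F).$$
This is a one-sided inequality of the type in Talagrand [16, Section 2.3]. We include the induction on the ground set.

Let $\mathcal F_0\supset\mathcal F_1$ be the sections of $\mathcal F$ without and with the last index. Put $u=P_q(\mathcal F_1)/P_q(\mathcal F_0)$. If the last index is present, we may delete it or keep it. Since $\min(K,1/u)-1\le K(1-u)$,
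$$\mathbb E_{P_p}K^{d(S)}\le\frac{1-p+p\min(K,1/u)}{P_q(\mathcal F_0)}\le\frac1{P_q(\mathcal F_0)(1-q(1-u))}=\frac1{P_q(\mathcal F)}.$$

We next use [8, Theorem 3 and Remark 8]. Let $H$ be symmetric with zero diagonal and entries bounded by $\mu$. Let $S$ contain each $j$ independently with probability $q_j$. Put $W=\operatorname{diag}(\sqrt{q_j})$, and let $\gamma$ be the largest row norm of $HW$. For $r\ge2e^2\|WHW\|$,
$$\Pr\{\|H_{S,S}\|\ge r\}\le216N\exp\Big(-\min\Big\{\frac{r^2}{4e^2\gamma^2},\frac r{2\mu}\Big\}\Big).\tag{17}$$

Fix $B$ with $|B|\le n$, and let $H$ be $E$ with its $B\times B$ block set to zero. Take $q_j=1$ on $B$ and $q_j=q$ elsewhere. Then $\gamma^2\le2K\eta^2$. Tightness and $\|A_B\|^2\le1+\mu n$ give
$$\|WHW\|\le qN/M+\sqrt{qN/M}\,\|A_B\|=O(\sqrt K\eta).$$
By (17) with $r=K\eta$, the family
$$\mathcal F_B=\{S\subset B^c:\|E_{S,S\cup B}\|\le K\eta\}$$
has $P_q$-probability at least $1/2$. Under $P_p$, the set $\Lambda\setminus B$ therefore needs more than $\ell$ deletions to enter $\mathcal F_B$ with probability at most $2K^{-\ell}$.

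Choose a constant $0<c_1\le1/2$ with $(N+1)^{c_1}\le K^{1/4}$. Apply the last bound with $B=\emptyset$ and $\ell=c_1n$. Apply it also to every $B$ with $|B|\le c_1n$, taking $\ell=n/2$. The total exceptional probability is negligible, and conditioning on $|\Lambda|=\tau$ multiplies it by at most $N+1$.

Let $D_1$ be the set deleted for $B=\emptyset$, let $D_2$ be the set deleted for $B=D_1$, and put $D=D_1\cup D_2$. On the rows $\Lambda\setminus D$, each of the column blocks $\Lambda\setminus D_1$ and $D_1$ has norm at most $K\eta$. ∎

### Proof of Lemma 2

Fix $\Lambda$ and $D$ as in Lemma 3. Then $\|E_{\Lambda,\Lambda}\|\le4K\eta+\mu n=o(1)$.

We use the Rademacher–Menshov argument. Suppose that the squared norms of the increments of $v_0,\dots,v_\ell$ over disjoint intervals always sum to at most $b^2$. With the maximum taken entrywise,
$$\big\|\max_t|v_t-v_0|\,\big\|\le(1+\log_2\ell)\,b.\tag{18}$$
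This holds because every initial interval is a union of at most one dyadic interval of each length.

*(i)* If (i) fails, one of $O(1/\Delta)$ fixed intervals of length $2\Delta$ contains at least $n$ magnitudes. By (8), this has probability at most
$$O(1/\Delta)\binom\tau n\Big(\frac{2\Delta}{1-a}\Big)^n\le O(1/\Delta)\,(C'/K^2)^n,$$
which is negligible.

*(ii)* Condition on the magnitudes, and consider the following function of the signs:
$$f=\Big(\sum_{j\in\Lambda\setminus D}\big(\max_t|(Es^t)_j|-\Delta/16\big)_+^2\Big)^{1/2}.$$
It is convex. By (18), started from $s^\tau=0$, it is Lipschitz with constant $O(K\eta\log M)$. Hoeffding's inequality and a union bound show that its median is zero.

A convex $b$-Lipschitz function of independent signs exceeds its median by $u$ with probability at most $4e^{-u^2/(16b^2)}$, and the same bound holds for standard Gaussian variables [16], [17]. So $f\le\Delta\sqrt n/32$ outside a negligible event. Then at most $n/4$ indices in $\Lambda\setminus D$ have $\max_t|(Es^t)_j|>\Delta/8$.

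The same argument applies to $A_\Lambda^Tw$, with Lipschitz constant $2\sigma=O(\eta)$. Let $X$ be the union of $D$ and the two exceptional sets. This proves (ii). By a chi-square bound, we may also assume $\|A_\Lambda^Tw\|\le K\eta\sqrt\tau$.

*(iii)* Every $v\in[-1,1]^\Lambda$ satisfies
$$\|E_{\Lambda,\Lambda}v\|\le4K\eta\sqrt\tau+\mu n^{3/2}=O(\sqrt n).$$
The second identity in (6) therefore gives $\|(x_t)_{J_t}\|=O(\sqrt n)$, and so $\|x_t\|=O(\sqrt\tau)$. Since $A^Tr_t$ vanishes on $J_t$, the first identity gives $\|(x_t)_{J_t\setminus D}\|=O(K\eta\sqrt\tau)$. Applying Cauchy–Schwarz on $D$ and off $D$ separately,
$$\|(x_t)_{J_t}\|_1=O(n+K\eta\tau)=O(n).$$
It remains to prove that
$$|J_t\setminus\{1,\dots,t\}|\le8n.\tag{19}$$

Assume (19) at all times $u<t$. Then $\|x_u-s^u\|=O(\sqrt n)$ at those times. Split them into blocks
$$B_l=\{u\ge0:(l-1)n<t-u\le ln\},\qquad l\ge1.$$

Within a block, the increments of $s^u$ over disjoint intervals have total squared norm at most $n$. The increments $A(x_u-x_{u'})=r_u-r_{u'}$ over disjoint intervals are orthogonal, because the residuals are nested orthogonal projections of $y$. The matrix $A_\Lambda$ is nearly an isometry, and $x_u$ changes by $O(\sqrt n)$ across a block. So the increments of $x_u$ also have total squared norm $O(n)$. Lemma 3 and (18) yield
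$$\sum_{j\in\Lambda\setminus D}\ \max_{u\in B_l}\big|(E(x_u-s^u))_j\big|^2=O(nK^2\eta^2\log^2M)=o(n\Delta^2).$$
Let $Y_l$ be the set of $j\in\Lambda\setminus D$ for which $|(E(x_u-s^u))_j|>l\Delta/4$ at some $u\in B_l$. Then $|Y_l|=o(n)/l^2$, uniformly in $l$ and $t$. By (6) and (ii),
$$|\langle A_j,r_u\rangle-s_j|\le l\Delta/2\qquad\text{for }u\in B_l,\ j\in\Lambda\setminus(J_u\cup X\cup Y_l).\tag{20}$$

Suppose that an index $j>t+5n$ outside $X\cup Y_l$ is selected from $r_u$, where $u\in B_l$. At least $3n$ of the indices $1,\dots,u+3n$ are unselected at that time, so one of them, $i$, lies outside $X\cup Y_l$. The selection rule and (20) give $|s_i|-|s_j|\le l\Delta$. But $j-i>(l+1)n$, so (i) gives $|s_i|-|s_j|\ge(l+1)\Delta$. This is a contradiction.

Hence $J_t\setminus\{1,\dots,t\}$ is contained in $\{t+1,\dots,t+5n\}\cup X\cup\bigcup_lY_l$, which has at most $7n+o(n)$ elements. This proves (19) by induction. ∎
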